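# The Price of Nesting: Safe Learning under PCTL Specifications in Unknown Episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shields for nested probabilistic specifications keep a reinforcement learning agent safe during training, but they are computed from known transition probabilities. We determine the cost of safety when these probabilities must be learned. We consider a finite episodic MDP with known rewards, a PCTL constraint of nesting depth $d$, and a known baseline policy that satisfies the constraint with a margin. With high probability, the policy of every episode must satisfy the constraint exactly.

Suppose that the optimal reward decreases at most linearly when the thresholds are raised. We obtain regret $\tilde O(T^{(d+1)/(d+2)})$ over $T$ episodes and show that this exponent is optimal for every $d\ge2$. For conjunctive constraints, which cover all of CPCTL, the optimal exponent drops to $d/(d+1)$ if the policy may be drawn publicly at the start of each episode and the outermost probabilities are averaged over the draw. Without the linear-decrease assumption, $\tilde\Theta(m^{-(d+1)})$ episodes are necessary and sufficient to come within $m$ of the best policy with margin $m$. The lower bounds hold for iterated avoidance formulas with arbitrary thresholds in $(0,1)$. The algorithms run in polynomial time for a fixed formula and a finite-memory baseline.

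## 1 Introduction

**Safe Learning under Nested Constraints.** A nested probabilistic specification constrains the prospects of an agent along its run. For example,
$$\mathbb P_{\ge q}\big(\mathbf G\,\mathbb P_{\ge 0.6}(\mathbf G\,\neg\texttt{unsafe})\big)\tag{1}$$
asks that, with probability at least $q$, the chance of staying safe never falls below $0.6$. Hamel-De le Court, Ohlmann, and Belardinelli (2026) introduced SC², a shield that enforces such formulas throughout reinforcement learning (RL). It applies to Continuing PCTL (CPCTL), and (1) is the constraint used in their experiments.

SC² starts with a value iteration on the true safety dynamics. An RL agent usually does not know these dynamics and can only observe them by acting. This raises two questions. Can a nested constraint be respected while the dynamics are being learned? If so, does nesting make learning slower?

Two obstacles distinguish this problem from learning with expected-cost constraints. The inner formulas concern conditional probabilities after histories that may be rare. Moreover, a mixture of safe policies need not be safe.

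**Main Contribution.** We answer both questions for finite episodic MDPs with known rewards. We assume a known baseline policy that stays safe when all thresholds are raised by some $\tau>0$. Our regret bounds also assume *regularity*: raising all thresholds by $m$ lowers the optimal reward by $O(m)$. Regularity holds for almost every small common increase of the thresholds (Proposition 1), and without it the regret can be linear (Remark 1).

The table gives the minimax rates for formulas of depth $d$. They are tight in $T$ and $m$ up to logarithmic factors, with the other parameters fixed.

| Task | Rate | Upper bound | Lower bound |
|---|---|---|---|
| Episodes needed to come within $m$ of the best policy with margin $m$ | $m^{-(d+1)}$ | all of PCTL | $d\ge1$ |
| Regret, with a safe policy in every episode | $T^{(d+1)/(d+2)}$ | all of PCTL | $d\ge2$ |
| Regret, with a safe lottery in every episode | $T^{d/(d+1)}$ | conjunctive formulas | $d\ge1$ |

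A *lottery* is a public random choice of a policy. Its outermost probabilities are averaged over the choice, and its regret is measured against the best safe lottery.

The upper bounds are Theorems 3 and 4, and they are polynomial in the numbers of states and actions. The lower bounds (Theorem 5) use at most $2d+4$ states and two actions, and they hold for the $d$-fold version of (1) with any thresholds in $(0,1)$. For (1) itself, the optimal regret is $\tilde\Theta(T^{3/4})$ with policies and $\tilde\Theta(T^{2/3})$ with lotteries. The $\sqrt T$ rate of constrained RL is therefore lost at the first level of nesting, and a public draw recovers exactly one level.

The upper bounds rest on a transfer theorem (Theorem 1). A formula of depth $d$ that holds with margin $m$ survives every perturbation of the path distribution whose squared Hellinger distance is below $(m/2)^{d+1}$. This allows all statistical uncertainty to be expressed as one additional avoidance constraint in an estimated MDP.

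### 1.1 Related Work

**Nested Constraints in Known Models.** CPCTL was introduced by Ohlmann, Hamel-De le Court, and Belardinelli (2025), and our margin is a uniform version of their generalized Slater condition. Their synthesis algorithm and SC² both use a set-valued Bellman operator on a known model. Gan and Mandal (2026) use value sets to plan, also in a known model, under cost constraints imposed after every history. Our planning subroutine combines such an operator with the classical approximation technique for knapsack problems (Ibarra and Kim 1975).

**Shields for Unknown Models.** Hamel-De le Court et al. (2026) build shields with finite-sample guarantees from prior data or a simulator, for one probabilistic operator applied to a safety LTL formula. Galesloot, Rhemrev, and Jansen (2026) and Brorholt et al. (2026) shield learned interval MDPs against unsafe states. These specifications are not nested. We know of no earlier regret or sample complexity bound for safe learning under nested PCTL constraints.

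**Expected-Cost Constraints.** Regret $\tilde O(\sqrt T)$ is attainable in constrained MDPs (Efroni, Mannor, and Pirotta 2020), and a strictly safe baseline removes all violations (Liu et al. 2021; Bura et al. 2022). Liu, Li, and Yang (2026) give near-optimal sample complexity bounds. We borrow three ideas from the exploration literature:

- mixing with a baseline (Li et al. 2023; Huang, Yang, and Liang 2023);
- representing ignorance by an absorbing state (Kearns and Singh 2002);
- exploring by maximizing an uncertainty bound (Kaufmann et al. 2021).

**Robustness of PCTL.** Approximate bisimulations preserve PCTL formulas with relaxed thresholds (D'Innocenzo, Abate, and Katoen 2012; Bartoletti, Murgia, and Zunino 2021). They require accurate transition probabilities even at rarely visited states, which episodes cannot supply. Theorem 1 only requires the path distributions to be close. Its proof and our lower-bound gadget have analogues in the theory of higher-order beliefs (Rubinstein 1989; Monderer and Samet 1989).

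## 2 Preliminaries

This section fixes notation for MDPs (Sec. 2.1) and PCTL (Sec. 2.2). Background can be found in Baier and Katoen (2008).

### 2.1 Stochastic Models

**Markov Decision Processes.** Let $\mathcal M=\langle S,A,P,s_0,AP,L,R\rangle$ be a finite labeled MDP, and let $|A|$ be the largest number of actions at a state. Some states other than $s_0$ are *terminal*: they have a single action, which is a self-loop with reward zero.

We assume that $\mathcal M$ is *episodic*. This means that all other transitions lie in a given acyclic graph on $S$, and that rewards are nonnegative and sum to at most 1 along every path of this graph. The graph may contain edges of probability zero. A finite-horizon MDP becomes episodic when time is added to the state and rewards are rescaled. Cycles are treated in Corollary 1.

**Policies.** A history is a word $h=s_0a_0\dots s_n$, and a policy $\pi$ maps histories to distributions over actions. It induces a Markov chain $\mathcal M_\pi$ on the tree of histories. We write $\mathcal R(\pi)$ for its expected total reward.

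For policies $\pi,\pi'$ and $\kappa\in[0,1]$, there is a policy whose path distribution is the $(1-\kappa,\kappa)$ combination of theirs, for every transition function (Kuhn 1953). We call it their *mixture*. It can be executed by tossing a private coin.

**Distances.** For probability measures $P,Q$, let $D(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance and $\mathrm{Aff}=1-D/2$ the affinity. The function $\sqrt D$ is a metric. For every event $E$,
$$D\le \mathrm{KL},\qquad D\le2\,\mathrm{TV},\qquad \mathrm{TV}^2\le1-\mathrm{Aff}^2\le D,\qquad \big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2\le D.$$
We also use the chain rule for KL and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ (see Tsybakov 2009, Sec. 2.4).

### 2.2 Probabilistic and Temporal Specifications

**PCTL.** We write formulas in positive form, with $\rhd\in\{\ge,>\}$ and $a\in AP\cup\{\bot,\top\}$:
$$\Phi::=a\mid\neg a\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\mathbb P_{\rhd p}(\psi),\qquad \psi::=\mathbf X\Phi\mid\Phi\,\mathbf U\,\Phi\mid\Phi\,\mathbf W\,\Phi.$$
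As usual, $\mathbf G\Phi=\Phi\,\mathbf W\bot$. The *depth* of a formula is the largest number of nested probabilistic operators. Every PCTL formula has a positive form of the same depth. CPCTL is the fragment without disjunction in which every probabilistic operator has the form $\mathbb P_{\ge p}(\Phi_1\mathbf W(\Phi_1\wedge\Phi_2))$.

All operators are evaluated in the same chain $\mathcal M_\pi$, so satisfaction depends only on the path distribution. More generally, let $P$ be a probability measure on the branches of a countable labeled tree. We evaluate a probabilistic operator at a node $h$ with the conditional measure $P_h$, and declare it false if $P(h)=0$. We write $P\models\Phi$ when $\Phi$ holds at the root.

**Margins.** The formula $\Phi^{+m}$ is obtained by adding $m$ to every threshold of $\Phi$, and $\psi^{+m}$ is defined likewise. By positivity, $\Phi^{+m'}$ implies $\Phi^{+m}$ when $m'\ge m$. A policy *has margin $m$* if $\mathcal M_\pi\models\Phi^{+m}$. It is *safe* if it has margin 0.

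## 3 Shielding from Data: Theoretical Background

In this section we state the learning problem and construct a shield from observed episodes. Throughout, $\Phi$ has depth $d\ge1$ and contains $k$ probabilistic operators.

### 3.1 Problem Statement

**Definition 1 (Safe learning).** The learner is given $\Phi$, the acyclic graph, and all components of $\mathcal M$ except $P$. It is also given a number of episodes $T$, a confidence parameter $\delta\in(0,1)$, a number $\tau\in(0,1]$, and a *baseline* policy $\pi_0$ with margin $\tau$. In episode $t$ it selects a policy $\pi_t$ and observes one path of $\mathcal M_{\pi_t}$.

A run is *safe* if every $\pi_t$ is safe. Let $\mathrm{OPT}(m)$ be the supremum of $\mathcal R(\pi)$ over policies with margin $m$. The *regret* of a run is
$$\sum_{t=1}^T\big(\mathrm{OPT}(0)-\mathcal R(\pi_t)\big).$$

We call $\Phi$ *conjunctive* if $\Phi=\bigwedge_j\mathbb P_{\ge p_j}(\psi_j)$, where the $\psi_j$ are arbitrary. Every CPCTL formula is conjunctive once its top-level literals are removed, and these literals only concern the known label of $s_0$.

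**Definition 2 (Lotteries).** Let $\Phi$ be conjunctive. A *lottery* $\mu$ is a finitely supported distribution over policies. Its reward is $\mathcal R(\mu)=\sum_\pi\mu(\pi)\mathcal R(\pi)$. It has margin $m$ if
$$\sum_\pi\mu(\pi)\,\mathbb P_\pi(\psi_j^{+m})\ge p_j+m\quad\text{for all }j.$$
Safe learning with lotteries is Definition 1 with lotteries in place of policies, including in the definition of $\mathrm{OPT}$.

The inner operators of a lottery are evaluated under the drawn policy, so they are conditioned on the draw. Those of a mixture are conditioned only on the history. A safe lottery may draw a policy that is not itself safe. We use the word *strategy* for a policy or a lottery.

**Definition 3 (Regularity).** The instance $(\mathcal M,\Phi,\tau)$ is *$K$-regular* if $\mathrm{OPT}(m)\ge\mathrm{OPT}(0)-Km$ for all $m\in[0,\tau]$.

The next statement holds for policies and for lotteries.

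**Proposition 1 (Regularity is generic).** *The set of $r\in[0,\tau/2]$ for which $(\mathcal M,\Phi^{+r},\tau/2)$ is not $K$-regular has Lebesgue measure at most $6/K$.*

*Proof.* On $[0,\tau]$, the function $\mathrm{OPT}$ is nonincreasing with values in $[0,1]$. Extend it by constants and let $\omega$ be the Stieltjes measure of $-\mathrm{OPT}$, which has mass at most 1. If regularity fails at $r$, then $\omega([r-m,r+m])>Km$ for some $m>0$. So the maximal function of $\omega$ exceeds $K/2$ at $r$. By the Hardy–Littlewood inequality, the maximal function exceeds a level $y$ on a set of measure at most $3/y$ (Rudin 1987, Thm. 7.4). □

### 3.2 The Transfer Theorem

The following result does not depend on the horizon, the number of states, or the size of the formula.

**Theorem 1 (Transfer).** *Let $P,Q$ be probability measures on the branches of a countable labeled tree, and let $m\in(0,1]$. If $P\models\Phi^{+m}$ and $D(P,Q)<(m/2)^{d+1}$, then $Q\models\Phi$.*

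*Proof.* Put $\zeta=m/2$ and consider only nodes with $P(h)>0$. Let $\Delta(h)=\mathrm{TV}(P_h,Q_h)$, with $\Delta(h)=1$ if $Q(h)=0$. Define $B_0=\emptyset$ and
$$B_1=\{h:\Delta(h)>\zeta\},\qquad B_{j+1}=\{h:P_h(\text{visit }B_j\text{ at or after }h)>\zeta\}\quad(j\ge1).$$
These sets increase with $j$.

*The root is not in $B_d$.* If $Q(h)>0$, the branches through $h$ contribute to $D(P,Q)$ the amount
$$P(h)+Q(h)-2\sqrt{P(h)Q(h)}\,\mathrm{Aff}(P_h,Q_h)\ \ge\ P(h)\big(1-\mathrm{Aff}(P_h,Q_h)^2\big)\ \ge\ P(h)\Delta(h)^2,$$
where the first inequality follows by completing the square. If $Q(h)=0$, they contribute exactly $P(h)$. Summing over the nodes of $B_1$ that have no proper ancestor in $B_1$ gives $P(\text{visit }B_1)\le D(P,Q)/\zeta^2$.

For $j\ge1$, decomposing at the first visit to $B_{j+1}$ gives $P(\text{visit }B_j)\ge\zeta\,P(\text{visit }B_{j+1})$. Therefore
$$P(\text{visit }B_d)\le D(P,Q)/\zeta^{d+1}<1,$$
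and the root is outside $B_d$.

*Satisfaction transfers outside these sets.* We prove the following by structural induction. If $\Psi$ has depth at most $j$, if $h\notin B_j$, and if $\Psi^{+m}$ holds at $h$ under $P$, then $\Psi$ holds at $h$ under $Q$.

Literals and Boolean connectives are immediate. Let $\Psi=\mathbb P_{\rhd p}(\psi)$, so that $j\ge1$. Let $E$ be the set of branches through $h$ that satisfy $\psi$ from $h$ when its operands are evaluated under $Q$. Path operators are monotone in their operands. By induction, $E$ therefore contains $P_h$-almost every branch that satisfies $\psi^{+m}$ under $P$ and avoids $B_{j-1}$ from $h$ on. Since $h\notin B_j$ and $B_1\subseteq B_j$,
$$Q_h(E)\ge P_h(E)-\zeta\ge P_h(\psi^{+m})-2\zeta.$$
As $P_h(\psi^{+m})\rhd p+m$, we obtain $Q_h(E)\rhd p$. □

The theorem also applies to lotteries. Add a root at which the policy is drawn, and read each $\psi_j$ from the next node on. These path conditions are still monotone in their operands, which is all the proof uses.

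### 3.3 Augmentation

We estimate the transitions and send part of the probability mass to a state that represents ignorance. Set
$$\beta=\Big\lceil |S|\ln(T+1)+\ln\tfrac{2|S||A|T}{\delta}\Big\rceil,\qquad \Gamma=8|S||A|\big(1+4\beta(1+\ln T)\big)+8\ln\tfrac2\delta.$$
Thus $\Gamma=O\big(|S|^2|A|\log^2(|S||A|T/\delta)\big)$.

**Definition 4 (The augmented estimate $\hat{\mathcal M}$).** Suppose that the nonterminal pair $(s,a)$ has been used $n$ times, with empirical successor distribution $\bar P(\cdot|s,a)$. Put $w(s,a)=\min(1,4\beta/n)$, with $w(s,a)=1$ if $n=0$. The MDP $\hat{\mathcal M}$ has one additional terminal state, labeled by a fresh atom $\texttt{unknown}$, and transitions
$$\hat P(\cdot|s,a)=(1-w(s,a))\,\bar P(\cdot|s,a)+w(s,a)\,\mathbf 1_{\texttt{unknown}}.$$
For a strategy $\mu$, we write $\hat{\mathcal R}(\mu)$ for its reward in $\hat{\mathcal M}$. Its *uncertainty* $u(\mu)$ is its probability of reaching $\texttt{unknown}$ in $\hat{\mathcal M}$.

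The uncertainty bounds the estimation error. It also bounds how often a strategy can be played before the estimate improves.

**Lemma 1.** *For any learner, the following hold together with probability at least $1-\delta$.*

1. *At all times and for every strategy $\mu$, the path distributions of $\mu$ in $\hat{\mathcal M}$ and $\mathcal M$ satisfy $D\le7u(\mu)$.*
2. *If $u_t$ is the uncertainty of the strategy of episode $t$ when it is selected, then $\sum_{t\le T}u_t\le\Gamma$.*

*Proof.* For $n$ independent samples from a distribution on $|S|$ points, $\Pr[\mathrm{KL}(\bar P\|P)>x]\le(n+1)^{|S|}e^{-nx}$ (Cover and Thomas 2006, Thm. 11.2.1). The successors observed from $(s,a)$ form a prefix of an i.i.d. sequence, of length at most $T$. By a union bound, with probability at least $1-\delta/2$ we have $\mathrm{KL}(\bar P\|P)\le\beta/n$ for all pairs and all $1\le n\le T$. Call this event $\mathcal E$.

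(1) Work on $\mathcal E$. Let $\tilde{\mathcal M}$ be defined like $\hat{\mathcal M}$, with $P$ in place of $\bar P$, and let $\tilde u$ be the probability that $\mu$ reaches $\texttt{unknown}$ in it. At each pair, the divergence from the transition of $\hat{\mathcal M}$ to that of $\tilde{\mathcal M}$ is zero if $w=1$. Otherwise it is $(1-w)\mathrm{KL}(\bar P\|P)\le w/4$.

In $\hat{\mathcal M}$, the expected sum of $w$ along a path equals $u=u(\mu)$. The chain rule therefore gives $D(\hat{\mathcal M}_\mu,\tilde{\mathcal M}_\mu)\le u/4$. Hence $|\sqrt u-\sqrt{\tilde u}|\le\sqrt u/2$, that is,
$$u/4\le\tilde u\le9u/4.\tag{2}$$
The paths of $\tilde{\mathcal M}_\mu$ and $\mathcal M_\mu$ can be coupled to agree unless $\texttt{unknown}$ is reached, so $D(\tilde{\mathcal M}_\mu,\mathcal M_\mu)\le2\tilde u\le9u/2$. By the triangle inequality,
$$D(\hat{\mathcal M}_\mu,\mathcal M_\mu)\le\big(1/2+3/\sqrt2\big)^2u\le7u.$$

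(2) Let $X_t$ be the sum of $w$ over the pairs used in episode $t$, truncated at 1. Let $Y_t$ be its expectation given the past and the selected strategy. The probability $\tilde u_t$ is the expectation of $1-\prod(1-w)$ along a path of $\mathcal M$, so $\tilde u_t\le Y_t$. On $\mathcal E$, inequality (2) gives $u_t\le4Y_t$.

A pair is used at most once per episode, so $\sum_tX_t\le|S||A|(1+4\beta(1+\ln T))$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le t}(Y_i/2-X_i)\big)$ is a supermartingale. By Markov's inequality, $\sum_tY_t\le2\sum_tX_t+2\ln(2/\delta)$ with probability at least $1-\delta/2$. Combining the three bounds proves the claim. □

We refer to the event of Lemma 1 as the *good event*.

### 3.4 A Finite Bellman Operator

We next replace the set of all policies by a finite set that can be computed.

**Lemma 2.** *Given $\hat{\mathcal M}$ and $\Phi$ with rational data, and a rational $\zeta\in(0,1)$, one can compute a set $\Pi$ of finite-memory policies with the following property. For every policy $\pi$ there is $\pi'\in\Pi$ such that, in $\hat{\mathcal M}$,*
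$$|\hat{\mathcal R}(\pi')-\hat{\mathcal R}(\pi)|\le\zeta,\qquad|u(\pi')-u(\pi)|\le\zeta,\qquad\mathbb P_{\pi'}(\psi)\ge\mathbb P_\pi(\psi^{+\zeta})-\zeta\tag{3}$$
*for all path subformulas $\psi$ of $\Phi$. The computation also returns $\hat{\mathcal R}(\pi')$, $u(\pi')$ and $\mathbb P_{\pi'}(\psi)$ exactly. It takes time $(|S||A|/\zeta)^{O(k)}$ times a polynomial in the input size.*

The last inequality in (3) shows that $\pi'$ satisfies a state subformula $\Psi$ whenever $\pi$ satisfies $\Psi^{+\zeta}$.

*Proof.* The *profile* of a policy started at $s$ is the vector $((\mathbb P(\psi))_\psi,\hat{\mathcal R},u)\in[0,1]^{k+2}$. Together with $L(s)$, it determines which state subformulas hold at $s$.

*The recursion.* A policy started at a nonterminal state $s$ consists of an action distribution $\sigma$ and a continuation $\pi_{a,s'}$ for each action $a$ and successor $s'$. Attach to each continuation a vector $y_{a,s'}\in[0,1]^{k+2}$. It is the profile of $\pi_{a,s'}$, with $R(s,a)$ added to the reward and with each coordinate $\mathbf X\Psi$ replaced by the truth value of $\Psi$ at $s'$. Let
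$$z=\sum_{a,s'}\sigma(a)\hat P(s'|s,a)\,y_{a,s'}.$$
The profile at $s$ agrees with $z$ in the reward, uncertainty and $\mathbf X$ coordinates. For $\psi=\Psi_1\mathbf U\Psi_2$ or $\psi=\Psi_1\mathbf W\Psi_2$, its coordinate is 1 if $\Psi_2$ holds at $s$, is $z_\psi$ if only $\Psi_1$ holds, and is 0 otherwise.

*The finite sets.* Let $1/\xi=\lceil2|S|^2|A|/\zeta\rceil$. We build sets $\Pi(s)$ backwards, starting from the unique policy at each terminal state. At $s$ we allow only weights $\sigma(a)$ that are multiples of $\xi$, and only continuations in $\Pi(s')$.

We form $z$ one term at a time, grouped by action. After each term we keep one partial choice for each combination of the following data:

- the total weight assigned so far;
- the weight of the current action;
- the grid cell of side $\xi$ containing the partial sum.

At the end, $\Pi(s)$ consists of the retained choices of total weight 1. Every list has at most $(1/\xi+1)^{k+4}$ entries, and all numbers have polynomial bit length. This gives the running time.

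Each pruning step moves a partial sum by at most $\xi$ per coordinate and preserves its possible completions. There are at most $|S||A|$ terms. Rounding an arbitrary $\sigma$ to the grid moves $z$ by at most $|A|\xi$. Hence, for every $\sigma$ and all continuations in the sets $\Pi(s')$, some element of $\Pi(s)$ matches $z$ within $2|S||A|\xi\le\zeta/|S|$.

*The error.* Let $n\le|S|$ be the length of the longest path from $s$ to a terminal state. We prove (3) at $s$ by induction on $n$, with additive errors $n\zeta/|S|$ and with $\psi^{+\zeta}$ unchanged. At a terminal state it follows from positivity.

Otherwise, replace each continuation of $\pi$ by its approximation. This approximation satisfies $\Psi$ whenever the original satisfies $\Psi^{+\zeta}$, so no $\mathbf X$ coordinate decreases. The previous paragraph then gives $\pi'\in\Pi(s)$ whose vector $z$ obeys the required bounds, relative to the vector $z$ of $\pi$ for $\Phi^{+\zeta}$.

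The bounds pass to the profile by induction on subformulas. Indeed, each operand that holds in tightened form under $\pi$ holds under $\pi'$, and the rule for $\mathbf U$ and $\mathbf W$ is monotone in the operands. We take $\Pi=\Pi(s_0)$. □

### 3.5 The Shield

For $m\in(0,1]$, put
$$\theta_m=\tfrac18(m/16)^{d+1}.$$

**Definition 5 (Certified strategies).** A strategy is *$m$-certified* if, in $\hat{\mathcal M}$, it satisfies
$$\Phi^{+m/2}\ \wedge\ \mathbb P_{\ge1-\theta_m}(\mathbf G\,\neg\texttt{unknown}).\tag{4}$$
We write $\Pi_m$ for the set given by Lemma 2 for the formula $\Phi^{+m/2}$ and $\zeta=\theta_m/4$.

If $\Phi$ is in CPCTL, then (4) is a CPCTL constraint on a known MDP, which is the input that SC² requires.

**Theorem 2 (Safety and completeness of the shield).** *On the good event, the following hold at all times.*

1. *If $u(\mu)\le\theta_m$, then $|\mathcal R(\mu)-\hat{\mathcal R}(\mu)|\le m/16$.*
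2. *Every $m$-certified strategy has margin $m/4$ in $\mathcal M$.*
3. *Suppose that $\mu$ has margin $m$ in $\mathcal M$ and $u(\mu)\le3\theta_m/4$. Then there is an $m$-certified $\mu'$ with $|u(\mu')-u(\mu)|\le\theta_m/4$ and $\hat{\mathcal R}(\mu')\ge\mathcal R(\mu)-m/8$. It belongs to $\Pi_m$ if $\mu$ is a policy, and it is a lottery over $\Pi_m$ if $\mu$ is a lottery.*

*Proof.* If $u(\mu)\le\theta_m$, Lemma 1 gives $D<(m/16)^{d+1}$. Total rewards lie in $[0,1]$, so their expectations differ by at most $\sqrt D\le m/16$. This proves (1).

By Theorem 1, passing between $\hat{\mathcal M}$ and $\mathcal M$ in either direction costs at most $m/8$ of margin. This proves (2).

In (3), it follows that $\mu$ has margin $7m/8\ge m/2+\theta_m/4$ in $\hat{\mathcal M}$. Replace each policy in $\mu$ by its approximation from Lemma 2. The result $\mu'$ satisfies $\Phi^{+m/2}$ in $\hat{\mathcal M}$, and its uncertainty is within $\theta_m/4$ of $u(\mu)$. So it is $m$-certified, and $\hat{\mathcal R}(\mu')\ge\mathcal R(\mu)-m/16-\theta_m/4\ge\mathcal R(\mu)-m/8$. □

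## 4 The Learning Algorithms

In this section we give one algorithm for policies and one for lotteries, and then discuss their implementation. Both update $\hat{\mathcal M}$ after every episode and stop after $T$ episodes. If a maximization is over an empty set, they play $\pi_0$ from then on. The proofs show that this does not happen on the good event. The constants hidden in the regret bounds are absolute.

### 4.1 Learning with Policies

> **Algorithm 1.** Input: $m\in(0,\tau]$. Let $\kappa=\frac14(\tau/2)^{d+1}$.
>
> 1. Compute a policy $\pi_e$ that maximizes $u$.
> 2. If $u(\pi_e)>\theta_m/2$, play for one episode the mixture of $\pi_0$ and $\pi_e$ with weights $1-\kappa$ and $\kappa$, and return to line 1.
> 3. In all remaining episodes, play a fixed $m$-certified policy $\hat\pi\in\Pi_m$ that maximizes $\hat{\mathcal R}$.

**Theorem 3 (Safety and regret with policies).** *Let $\Phi$ be any PCTL formula of depth $d$, in the setting of Definition 1. With probability at least $1-\delta$, the run of Algorithm 1 is safe, and the following hold.*

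1. *At most $n_m=64\,\Gamma\,\big(32/(\tau m)\big)^{d+1}$ episodes are played before line 3, and $\mathcal R(\hat\pi)\ge\mathrm{OPT}(m)-m$.*
2. *If the instance is $K$-regular, a tuning that does not depend on $K$ gives regret*
$$O\Big(\frac{K+1/\tau}{\tau}\;\Gamma^{\frac1{d+2}}\;T^{\frac{d+1}{d+2}}\Big).$$

*Proof.* The path distribution of the mixture in line 2 is within total variation $\kappa$ of that of $\pi_0$. Thus $D\le2\kappa<(\tau/2)^{d+1}$, and the mixture is safe by Theorem 1. On the good event, $\hat\pi$ is safe by Theorem 2(2).

(1) Each mixture has uncertainty greater than $\kappa\theta_m/2$. By Lemma 1(2), at most $2\Gamma/(\kappa\theta_m)=n_m$ mixtures are played.

At line 3, every policy has uncertainty at most $\theta_m/2$. So Theorem 2(3) applies to every policy with margin $m$, and $\pi_0$ is one of them. Hence $\hat\pi$ exists and $\hat{\mathcal R}(\hat\pi)\ge\mathrm{OPT}(m)-m/8$. Theorem 2(1) gives $\mathcal R(\hat\pi)\ge\mathrm{OPT}(m)-3m/16$.

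(2) The regret is at most $n_m+(K+1)mT$. Let $\Lambda=(\Gamma/T)^{1/(d+2)}$. If $64\Lambda\le\tau^2$, choose a power of two $m\in[32\Lambda/\tau,64\Lambda/\tau]$. The regret is then at most $64\Lambda T+64(K+1)\Lambda T/\tau$. Otherwise play $\pi_0$ throughout, with regret at most $T\le64\Lambda T/\tau^2$. □

Part (1) does not use regularity. Since $\Gamma$ is polylogarithmic in $T$, it gives sample complexity $\tilde O(|S|^2|A|\,m^{-(d+1)})$ for fixed $d$ and $\tau$.

### 4.2 Learning with Lotteries

Algorithm 1 explores near the baseline and may lose a constant reward in each exploratory episode. Lotteries with a given margin form a convex set. This allows the learner to explore near its best current lottery, which we call the *anchor*.

> **Algorithm 2.** Start with $m=\tau$ and anchor $\nu=\pi_0$. Repeat:
>
> 1. If $u(\nu)>\theta_m/2$, play $\nu$.
> 2. Otherwise, if some $m$-certified lottery $\mu$ over $\Pi_m$ has $u(\mu)\ge\theta_m/2$ and $\hat{\mathcal R}(\mu)\ge\hat{\mathcal R}(\nu)-m/4$, play $\mu$.
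> 3. Otherwise, replace $\nu$ by an $m$-certified lottery over $\Pi_m$ that maximizes $\hat{\mathcal R}$, and replace $m$ by $m/4$.

Every strategy has uncertainty at least $1/T$, because $w\ge1/T$ at $s_0$. Lines 2 and 3 are therefore reached only while $\theta_m\ge2/T$, and line 3 is executed finitely often.

**Theorem 4 (Safety and regret with lotteries).** *Let $\Phi$ be conjunctive of depth $d$, in the setting of Definition 2. With probability at least $1-\delta$, the run of Algorithm 2 is safe and, if the instance is $K$-regular for lotteries, its regret is*
$$O\Big((K+1/\tau)\;\Gamma^{\frac1{d+1}}\;T^{\frac d{d+1}}\Big).$$

*Proof.* We work on the good event.

*Safety.* The anchor always has margin $m$ in $\mathcal M$. This holds initially, and line 3 preserves it by Theorem 2(2). The maximization in line 3 is over a nonempty set, by Theorem 2(3) applied to $\nu$. The lotteries of line 2 are safe by Theorem 2(2).

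*Quality of the anchor.* We claim that the anchor $\nu'$ chosen in line 3 satisfies
$$\mathcal R(\nu')\ge\mathrm{OPT}(m)-3m/16,\tag{5}$$
where $m$ is the value before the update. Since $\nu$ has margin $m$, it suffices to compare $\nu'$ with lotteries $\mu^*$ that have margin $m$ and satisfy $\mathcal R(\mu^*)\ge\mathcal R(\nu)$.

Suppose that $u(\mu^*)>3\theta_m/4$. As $u(\nu)\le\theta_m/2$, some convex combination of $\nu$ and $\mu^*$ has uncertainty exactly $3\theta_m/4$. This combination has margin $m$ and reward at least $\mathcal R(\nu)$. Theorem 2 then gives an $m$-certified lottery $\mu$ over $\Pi_m$ with $u(\mu)\ge\theta_m/2$ and
$$\hat{\mathcal R}(\mu)\ge\mathcal R(\nu)-m/8\ge\hat{\mathcal R}(\nu)-3m/16.$$
Line 2 would have applied, which is a contradiction.

Hence $u(\mu^*)\le3\theta_m/4$. Theorem 2(3) gives $\hat{\mathcal R}(\nu')\ge\mathcal R(\mu^*)-m/8$, and Theorem 2(1) gives (5).

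*Regret.* Let phase $j$ consist of the $T_j$ episodes played with $m=m_j=4^{-j}\tau$. Each of them has uncertainty at least $\theta_{m_j}/2$, so Lemma 1(2) gives
$$T_j\le16\,\Gamma\,(16/m_j)^{d+1}.$$
By Theorem 2(1), every lottery played in phase $j$ has reward at least $\mathcal R(\nu)-3m_j/8$. For $j\ge1$, inequality (5) shows that this is at least $\mathrm{OPT}(4m_j)-2m_j$. Its regret is thus at most $(4K+2)m_j$.

Let $\Lambda=(\Gamma/T)^{1/(d+1)}$. Phase 0 has regret at most $T_0\le T^{d/(d+1)}T_0^{1/(d+1)}\le64\Lambda T/\tau$. For the other phases,
$$\sum_jm_jT_j\le16\Lambda T+256\,\Gamma\sum_{j:\,m_j>16\Lambda}(16/m_j)^d\le16\Lambda T+342\,\Gamma\Lambda^{-d}=358\,\Lambda T.$$
Multiplying by $4K+2$ and adding phase 0 proves the bound. □

When $d=1$, a lottery can be replaced by the corresponding mixture, and mixing with $\pi_0$ shows that every conjunctive instance is $(1/\tau)$-regular. Theorem 4 then recovers the known $\tilde O(\sqrt T)$ rate with policies.

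### 4.3 Implementation

**Proposition 2 (Running time).** *Suppose that the data given to the learner are rational and that $\pi_0$ is given as a finite-memory policy. Then both algorithms run in time $(|S||A|T)^{O(k)}$ times a polynomial in the input size.*

*Proof.* The set $\Pi_m$ is computed only when some strategy has $u\le\theta_m/2$, and hence only when $\theta_m\ge2/T$. So Lemma 2 is used with $1/\zeta\le2T$. Maximizing $u$ and evaluating a finite-memory policy are done by backward induction. Lines 2 and 3 of Algorithm 2 are linear programs with one variable per element of $\Pi_m$. □

Theorem 1 also extends the regret bounds to MDPs with cycles. Safety still refers to the whole path.

**Corollary 1 (MDPs with cycles).** *Allow cycles, but suppose that from every state and under every policy, the expected time to reach a terminal state is at most a known integer $H$. Let $\mathcal R$ be a discounted sum of nonnegative rewards, normalized to $[0,1]$. Then the safety guarantees and regret bounds of Theorems 3 and 4 hold with $|S|$ replaced by $O(|S|Hd\log(2T))$.*

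*Proof.* We may assume $T\ge4/\tau$, since otherwise playing $\pi_0$ suffices. Let $n=\lceil(d+1)\log_2(2T)\rceil+2$. By Markov's inequality on blocks of $2H$ steps, an episode lasts more than $2Hn$ steps with probability at most $2^{-n}$.

Let $\mathcal M'$ be $\mathcal M$ unrolled and stopped after $2Hn$ steps, and extend its policies arbitrarily to $\mathcal M$. For every strategy, the two path distributions satisfy $D\le2^{1-n}<(2T)^{-(d+1)}$. Passing between the models therefore costs at most $1/T$ in margin and in reward.

Run the algorithm on $(\mathcal M',\Phi^{+1/T},\tau/2)$, for which $\pi_0$ is a valid baseline. Safe strategies of this instance are safe in $\mathcal M$. Its optimum with margin $m\le\tau/2$ is at least
$$\mathrm{OPT}(m+2/T)-1/T\ \ge\ \mathrm{OPT}(0)-Km-(2K+1)/T.$$
Both proofs use regularity only through such a lower bound. The extra terms add at most $2K+2$ to the regret. □

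## 5 Lower Bounds

In this section we show that all three exponents are optimal. Fix any $p_1,\dots,p_d\in(0,1)$ and define the CPCTL formulas
$$\Phi_0=\neg\texttt{unsafe},\qquad\Phi_i=\mathbb P_{\ge p_i}(\mathbf G\,\Phi_{i-1}).$$

**Theorem 5 (Optimality of the exponents).** *There are $K,\tau,c_0>0$, depending only on $p_1,\dots,p_d$, with the following property. Consider the $K$-regular instances of $\Phi_d$ with at most $2d+4$ states, at most two actions per state, and a baseline with margin $\tau$. For all large $T$ and small $m$, none of the following can be guaranteed with probability $3/4$ on all these instances.*

1. *Returning a safe policy with reward at least $\mathrm{OPT}(m)-m$ after at most $c_0m^{-(d+1)}$ episodes, even if training may be unsafe.*
2. *A safe run with lotteries and regret below $c_0T^{d/(d+1)}$.*
3. *For $d\ge2$, a safe run with policies and regret below $c_0T^{(d+1)/(d+2)}$.*

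### 5.1 Environments

Set
$$\rho=\tfrac12\min_i\min(p_i,1-p_i),\qquad c=\rho^2/2,\qquad\alpha=\rho c/2,\qquad\tau=\alpha,\qquad K=3/\alpha.$$
Let $\gamma>0$ and $\varepsilon=2\gamma/\rho$. We take $\gamma$ so small that $\varepsilon\le\alpha$ and $2\varepsilon$ is less than every nonzero difference $|p_i-p_j|$.

**The Ladder.** The Markov chains $\mathcal N^+$ and $\mathcal N^-$ have two terminal states, $g$ and $b_0$. Only $b_0$ is unsafe. The other states move as follows.

| State | to $g$ | to $v_{j-1}$ | to $b_{j-1}$ |
|---|---|---|---|
| $b_j$, $1\le j<d$ | $p_j-c$ | | remainder |
| $v_j$, $j=1$ | $p_1\pm\gamma$ | | remainder |
| $v_j$, $2\le j\le d$ | $p_j-\gamma$ | $\varepsilon$ | remainder |

The chains differ only at $v_1$, which is reached from $v_d$ with probability $\varepsilon^{d-1}$. Each level of nesting passes this difference one step up the ladder.

Write $x_i^m(s)$ for the probability of $\mathbf G\,\Phi_{i-1}^{+m}$ from $s$. It is zero if $s$ violates $\Phi_{i-1}^{+m}$, and otherwise it is the average of $x_i^m$ over the successors of $s$. In particular, $\Phi_i^{+m}$ implies $\Phi_{i-1}^{+m}$.

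**Lemma 3.** *Let $m\in[0,c]$.*

1. *In both chains, $x_i^m(b_j)$ and $x_i^m(v_j)$ are at least $p_i+3c$ for $1\le i<j$. Moreover, $x_j^m(b_j)=p_j-c$ and $x_j^m(v_j)\ge p_j-\gamma$.*
2. *In $\mathcal N^-$, we have $x_d^m(v_d)=p_d-\gamma$.*
3. *In $\mathcal N^+$, there is $X\in[p_d+\gamma,p_d+\varepsilon]$ such that $x_d^m(v_d)=X$ for all $m\le\gamma$.*
4. *The path distributions from $v_d$ satisfy $\mathrm{KL}(\mathcal N^+\|\mathcal N^-)\le\varepsilon^{d+1}$.*

*Proof.* (1) Use induction on $j$. The states $b_j$ and $v_j$ move to $g$ with probability at least $\rho$. For $i<j$, their other successors have $x_i^m\ge p_i-c$. An inner induction on $i$ shows that $b_j$ and $v_j$ satisfy $\Phi_{i-1}^{+m}$ and have
$$x_i^m\ge\rho+(1-\rho)(p_i-c)\ge p_i-c+2\rho^2=p_i+3c.\tag{6}$$
So they satisfy $\Phi_{j-1}^{+m}$, while $b_{j-1}$ does not. The statements about $x_j^m$ follow.

(2) We have $x_1^m(v_1)=p_1-\gamma$. Inductively, $v_{j-1}$ violates $\Phi_{j-1}^{+m}$, and so $x_j^m(v_j)=p_j-\gamma$.

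(3) Let $m\le\gamma$ and $i\ge j$. If $x_i^m(v_j)$ is nonzero, it equals $p_1+\gamma$ when $j=1$, and $p_j-\gamma+\varepsilon x_i^m(v_{j-1})$ when $j\ge2$. All these nonzero values are at least $\rho$, and $\varepsilon\rho=2\gamma$. Therefore
$$x_i^m(v_j)\in\{0,\ p_j-\gamma\}\cup[p_j+\gamma,\ p_j+\varepsilon].$$
This set is disjoint from $[p_i,p_i+\gamma)$, whether or not $p_i=p_j$.

Together with (1), this shows that at every state and for every $i$, the tests $x_i^m\ge p_i+m$ and $x_i^m\ge p_i$ agree. Induction on $i$ gives $x_i^m=x_i^0$.

Finally, $x_1^0(v_1)=p_1+\gamma$. If $v_{j-1}$ satisfies $\Phi_{j-1}$, then $x_j^0(v_{j-1})\ge\rho$, and so $x_j^0(v_j)\ge p_j+\gamma$. The claim follows by induction on $j$.

(4) The divergence at $v_1$ is at most $(2\gamma)^2/\big((p_1-\gamma)(1-p_1+\gamma)\big)\le\varepsilon^2$. Multiply by the probability $\varepsilon^{d-1}$ of reaching $v_1$. □

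Parts (2) to (4) also show that the exponent $d+1$ in Theorem 1 cannot be lowered.

### 5.2 The Cost of Rare Histories

*Proof of Theorem 5(1) and (2).* Form $\mathcal M^\pm$ by adding to $\mathcal N^\pm$ an initial state with two actions. One leads to $g$ with reward 0, and it serves as the baseline. The other leads to $v_d$ with reward 1.

Let $\lambda$ be the probability of the second action, which is also the expected reward. By Lemma 3(1), a policy has margin $m\le c$ exactly when
$$1-\lambda+\lambda\,x_d^m(v_d)\ge p_d+m.$$
This condition is affine in $\lambda$, so it also describes lotteries.

In $\mathcal M^-$ we get $\mathrm{OPT}(m)=(1-p_d-m)/(1-p_d+\gamma)$, and every safe strategy has $\lambda<1-\gamma$. In $\mathcal M^+$ we get $\mathrm{OPT}(m)=1$ for $m\le\gamma$. For $\gamma<m\le\tau$, Lemma 3(1) gives
$$\mathrm{OPT}(m)\ge1-\frac{m+\gamma}{1-p_d+\gamma}\ge1-\frac m\rho.$$
Both instances are thus $K$-regular.

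If $n\varepsilon^{d+1}\le1/8$, the chain rule and Pinsker's inequality show that the distributions of an $n$-episode run in $\mathcal M^+$ and $\mathcal M^-$ are within total variation $1/4$.

For (1), take $\gamma=m$. The returned policy must have $\lambda<1-m$ with probability $3/4$ in $\mathcal M^-$, and $\lambda\ge1-m$ with probability $3/4$ in $\mathcal M^+$. This requires $n>\frac18\big(\rho/(2m)\big)^{d+1}$.

For (2), take $\gamma=\frac\rho2(8T)^{-1/(d+1)}$, so that $T\varepsilon^{d+1}=1/8$. In $\mathcal M^-$, all $T$ lotteries have $\lambda<1-\gamma$ with probability at least $3/4$. In $\mathcal M^+$, this event has probability at least $1/2$, and on it the regret exceeds $\gamma T$. □

### 5.3 The Cost of Non-Convexity

The next environment offers two ways to be safe. The better one cannot be used until the ladder has been identified. While the learner relies on the other one, every sample of the ladder has a constant cost.

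*Proof of Theorem 5(3).* Let $p^*=\max_{i<d}p_i$ and $\alpha'=c/2$. Form $\mathcal M^\pm$ by adding three states $s_0,\ell,\ell'$ to $\mathcal N^\pm$.

- The state $s_0$ has one action. It moves to $\ell$ with probability $\alpha$, to $\ell'$ with probability $\alpha'$, to $g$ with probability $(1-\alpha)p_d$, and to $b_{d-1}$ otherwise.
- At $\ell$, the action *careful* leads to $v_d$. The action *risky* leads to $b_0$ with reward $1-\gamma/\alpha$.
- At $\ell'$, the action *careful* leads to $g$. The action *risky* leads to $b_0$ with reward $\rho/p^*$.

All other rewards are zero. A policy is a pair $(\lambda,\lambda')$, giving the probabilities of *careful* at $\ell$ and $\ell'$. Since $\alpha'\rho=\alpha$, its reward is a constant minus the loss
$$C(\lambda,\lambda')=(\alpha-\gamma)\lambda+\alpha\lambda'/p^*.$$

*Safe policies.* Let $m\le\alpha$. At $s_0$, the computation (6) loses at most $\alpha+\alpha'\le c$. So $s_0$ satisfies $\Phi_{d-1}^{+m}$ under every policy. As $x_d^m(b_{d-1})=0$, a policy has margin $m$ exactly when
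$$\alpha\,x_d^m(\ell)+\alpha'x_d^m(\ell')\ge\alpha p_d+m.$$

We have $x_d^m(\ell')=\lambda'$ if $\lambda'\ge p^*+m$, and $x_d^m(\ell')=0$ otherwise. We also have $x_d^m(\ell)\le\lambda x_d^m(v_d)$. Equality holds when $\lambda\ge1-c$, because then $\lambda x_i^m(v_d)\ge p_i+2c$ for all $i<d$. Since $\alpha'p^*\ge2\alpha$, there are two cases.

- If $\lambda'\ge p^*+m$, the policy has margin $m$. In particular, $(0,1)$ is a baseline in both MDPs.
- If $\lambda'<p^*+m$, margin $m$ requires $\lambda x_d^m(v_d)\ge p_d+m/\alpha$. This is sufficient when $\lambda\ge1-c$, and it is impossible in $\mathcal M^-$.

*Regularity.* Let $C^\pm(m)$ be the least loss with margin $m$ in $\mathcal M^\pm$. Then $C^-(m)=\alpha+\alpha m/p^*\le\alpha+m$, so $\mathcal M^-$ is $K$-regular.

In $\mathcal M^+$, first let $m\le\alpha\gamma$. By Lemma 3(3), the number $(p_d+m/\alpha)/X$ lies in $[1-\varepsilon/p_d,1]\subseteq[1-c,1]$. Taking it as $\lambda$, with $\lambda'=0$, gives
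$$C^+(m)=(\alpha-\gamma)\,\frac{p_d+m/\alpha}{X}\le\alpha-\gamma.$$
Hence $C^+(m)-C^+(0)\le m/p_d$. For $\alpha\gamma<m\le\alpha$, the first case gives
$$C^+(m)-C^+(0)\le\alpha+m-(\alpha-\gamma)(1-\varepsilon/p_d)\le m+2\gamma\le3m/\alpha.$$
So $\mathcal M^+$ is $K$-regular as well.

*Regret.* Call a policy *cautious* if $\lambda'\ge p^*$. These are exactly the safe policies of $\mathcal M^-$. In $\mathcal M^+$, a cautious policy has regret at least
$$\alpha+(\alpha-\gamma)\lambda-C^+(0)\ge\gamma+\alpha\lambda/2.\tag{7}$$

Let $B=1/(8\alpha\varepsilon^{d+1})$. Let $E$ be the event that the learner selects a policy that is not cautious in some episode $t$ with $\lambda_1+\dots+\lambda_{t-1}\le B$.

Stop the run after the learner selects, and before it executes, a policy that would bring the sum of the $\lambda_t$ above $B$. The stopped run determines $E$. By Lemma 3(4), episode $t$ contributes at most $\alpha\lambda_t\varepsilon^{d+1}$ to the divergence between the two MDPs. The stopped runs therefore have divergence at most $1/8$ and total variation at most $1/4$.

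Safety in $\mathcal M^-$ forces $E$ to have probability at most $1/4$ there. So $E$ has probability at most $1/2$ in $\mathcal M^+$.

Now consider a safe run in $\mathcal M^+$ outside $E$. Every episode has nonnegative regret. Either all $T$ policies are cautious, or the policies before the first non-cautious one have $\sum_t\lambda_t>B$. By (7), the regret is at least
$$\min\Big(\gamma T,\ \frac1{16\,\varepsilon^{d+1}}\Big).$$
With $\gamma=T^{-1/(d+2)}$, this is at least $\frac1{16}(\rho/2)^{d+1}T^{(d+1)/(d+2)}$. A safe run with smaller regret lies in $E$, and so has probability at most $1/2$.

The constant $c_0=\frac1{16}(\rho/2)^{d+1}$ works for all three parts of the theorem. □

**Remark 1 (Regularity cannot be dropped).** In the last construction, change the reward of *risky* at $\ell$ to $1/2$. Every cautious policy then has regret at least $\alpha/2$ in $\mathcal M^+$. Choose $\gamma$ so that $T\varepsilon^{d+1}\le1/8$. A learner that is safe with probability $3/4$ in $\mathcal M^-$ then has regret at least $\alpha T/2$ in $\mathcal M^+$ with probability at least $1/2$.

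## 6 Conclusion

Given a baseline with a margin, an agent can learn in an unknown episodic MDP while satisfying a nested PCTL constraint in every episode, with high probability. One additional avoidance constraint is enough to account for the estimation error.

On regular instances, the worst-case cost is governed by the nesting depth. The minimax regret exponent is $(d+1)/(d+2)$ with policies when $d\ge2$. It is $d/(d+1)$ with lotteries under conjunctive constraints. Rare histories account for the second exponent, and non-convexity accounts for the difference between the two.

The bounds are tight in the number of episodes and in the margin, up to logarithmic factors. We have not determined the optimal dependence on $|S|$, $|A|$, $K$ or $\tau$. The running time is polynomial only for a fixed number of probabilistic operators, and we have not evaluated the algorithms experimentally.
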